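\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PF}{\mathrm{PF}}

\begin{document}

\title{Exact efficiency limits of frequency-based pricing in linearized power networks with price-taking generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mechanisms that coordinate economic dispatch with frequency regulation rely on the operator to collect costs and forecast prices. We ask how well an operator can do with neither, by computing prices from measured imbalances or frequencies alone. We assume stable linear network dynamics, a quadratic penalty on the network's response, and price-taking generators with arbitrary convex costs, bounded convex constraints and fixed information. Suppose that the price for time $t$ may be finalized at time $t+\tau$. Then the best possible worst-case ratio of equilibrium cost to optimal cost is exactly $1/(1-\rho(\tau)^2)$, where $\rho(\tau)$ is the largest correlation between the responses to two imbalances separated by a gap $\tau$. A linear rule attains this ratio when it is finite, and no nonlinear rule does better. For the linearized swing equations with a damping-weighted frequency penalty, $\rho(\tau)^2$ is the largest fraction of transient energy that survives for time $\tau$. In that setting, every rule whose prices are final in real time has an unbounded ratio, while the optimal loss decays exponentially in $\tau$. For symmetric frequency and line limits enforced by penalties, and a sufficiently long lag, we give a distributed rule whose operating margin is the smallest possible on a single bus.
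\end{abstract}

\section{Introduction}

An Independent System Operator (ISO) balances a network using generators that it does not own and whose costs it does not observe. Some of them can move only every few minutes, and others within seconds. Their actions are coupled over time, because an imbalance changes frequencies and line flows long after it ends. The value of power injected now therefore depends on what happens later. The literature offers two ways to set prices in this situation.

\emph{Pricing from bids and forecasts} computes this value from a model. Cai, Mallada and Wierman~\cite{cmw} showed that economic dispatch and frequency regulation together minimize expected cost if the dispatch objective is corrected by an offset $\delta$, which measures the expected difference between later and current nodal prices. The offset is defined by the multipliers of the joint problem, so the ISO must be able to predict them. Their market also requires the shape of each cost function to be known up to a scalar. Efficient prices exist for generators with richer dynamics~\cite{wang}, and can be found by iterated bidding in some settings~\cite{singh}, but they depend on the fleet and on the statistics of demand. The multi-timescale controller of~\cite{gcw} likewise uses known costs and predictions.

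\emph{Pricing from frequency} needs no such model. The ISO measures the network and raises the price when power is short. The idea goes back to Schweppe and coauthors~\cite{schweppe,berger}. It appears in the distributed controller of~\cite{cmw}, in market dynamics built on primal-dual algorithms~\cite{stegink,you}, and in the recent rule of~\cite{liu}; see~\cite{survey} for a wider account of control across timescales. The usual guarantee is convergence to an optimal steady state after a step in demand. This says little about cost when demand keeps moving, and real-time prices can amplify fluctuations~\cite{roozbehani}.

\subsection{Contributions of this paper}

We are not aware of any result that determines how efficient the second approach can be when transients matter. This paper does so for stable linear network dynamics and price-taking generators with convex costs and constraints. The ISO knows the network and nothing else. The design parameter is the \emph{settlement lag} $\tau$: the price for time $t$ may depend on measurements up to time $t+\tau$.

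Our main result concerns quadratic penalties on the network's response. The best worst-case ratio of equilibrium cost to optimal cost, over all linear and nonlinear rules with lag $\tau$, is exactly $1/(1-\rho(\tau)^2)$ (Theorem~\ref{thm:main}). Here $\rho(\tau)$ measures the memory of the network. The formula holds for each network separately and does not depend on the number, speeds or costs of the generators. When the ratio is finite, one linear rule attains it for dispatch and regulation generators together, with no offset and no separation of timescales. The same rule limits the harm done by generators that do not take prices as given (Proposition~\ref{prop:robust}).

For the linearized swing equations with a damping-weighted frequency penalty (Section~\ref{sec:swing}), the optimal ratio is the reciprocal of the smallest fraction of transient energy that the network dissipates in time $\tau$ (Theorem~\ref{thm:energy}). It is infinite at $\tau=0$ and tends to one exponentially. In this setting, a market without bids or forecasts must settle more slowly than the network swings, and the theorem says by how much.

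For symmetric frequency and line limits enforced by penalties (Section~\ref{sec:limits}), we give an explicit distributed rule. With a sufficiently long lag, its equilibria cost no more than any schedule that respects slightly tighter limits. On a single bus no rule needs less tightening (Theorem~\ref{thm:limits}). Section~\ref{sec:case} evaluates the formulas on examples.

\section{System Model}

We use continuous time, and all quantities are deviations from a base operating point. The network has $N$ nodes. A \emph{path} is an element of $L^2(\R;\R^N)$, and a \emph{signal} is a random path with finite expected squared norm. We write $\ip{u}{v}=\mathbb{E}\int u(t)^\top v(t)\,dt$ and $\|u\|^2=\ip{u}{u}$.

\subsection{Stochastic demand}

Demand $d$ is an arbitrary signal. A scenario tree over one dispatch interval, as in~\cite{cmw}, is a special case.

\subsection{Generation}

There are finitely many generators. Generator $i$ chooses an output $x_i$ from a nonempty, closed, bounded and convex set $X_i$ of signals. Its expected cost $c_i:X_i\to[0,\infty)$ is convex and lower semicontinuous. We write $c(x)=\sum_i c_i(x_i)$. An \emph{instance} consists of $d$ and the pairs $(X_i,c_i)$. The nodal \emph{imbalance} of a schedule $x$ is
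\[
m=d-\sum_i x_i ,
\]
and $\hat m$ denotes the imbalance of a second schedule $\hat x$.

The set $X_i$ describes the generator's location, capacity and ramp limits, stored energy, and any linear turbine dynamics or delays. It also describes what the generator knows, by requiring $x_i$ to be adapted to a filtration. This filtration is fixed and does not depend on the actions of others. A dispatch generator in the sense of~\cite{cmw} has a deterministic output that is constant over the interval. A regulation generator has an output adapted to demand.

\subsection{Network dynamics}

The network is a stable linear system, at rest in the distant past:
\begin{equation}
\dot\xi=A\xi+Bm,\qquad y=C_0\xi+C_1m,
\label{eq:network}
\end{equation}
where $A$ is Hurwitz. The output $y$ lists the weighted quantities that the ISO wants to keep small, such as frequencies, their derivatives, and line flows. Let $G$ be the map from $m$ to $y$. We assume $G\neq0$.

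The main example is the linearized swing model of a connected network:
\begin{equation}
\dot\theta=\Pi\omega,\qquad M\dot\omega=-D\omega-L\theta-m.
\label{eq:swing}
\end{equation}
Here $M$ and $D$ are positive diagonal matrices of inertias and dampings, and $L$ is the Laplacian weighted by line susceptances. The matrix $\Pi$ projects orthogonally onto $\mathbf 1^\perp$, and the state is $\xi=(\theta,\omega)\in\mathbf 1^\perp\times\R^N$. In this model the history of $\omega$ and the history of $m$ determine each other. Pricing from imbalances is therefore the same as pricing from frequencies.

\subsection{System operator's objective}

The ISO would like to minimize generation cost plus a penalty on the network's response:
\begin{equation}
\min_{x_i\in X_i}\; J(x):=c(x)+\Phi(m),\qquad \Phi(m):=\tfrac12\|Gm\|^2 .
\label{eq:system}
\end{equation}
This differs from the objective in~\cite{cmw}, which imposes exact balance in each period and does not charge for transients. Section~\ref{sec:limits} replaces $\Phi$ by a penalty that represents operating limits.

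\section{Pricing Across Timescales}
\label{sec:main}

The ISO announces a price rule, each generator schedules itself, and all generators are paid the resulting nodal prices.

\begin{definition}
A \emph{price rule} $R$ maps each imbalance path to a locally square-integrable path of nodal prices. It has \emph{lag} $\tau\in\R$ if, for every $t$, any two imbalance paths that agree up to time $t+\tau$ receive prices that agree up to time $t$.
\end{definition}

A rule may be nonlinear and time-varying. It may depend on $G$, but not on the instance. Prices are final in real time when $\tau=0$, and are posted in advance when $\tau<0$.

\begin{definition}
A feasible schedule $x$ is a \emph{competitive equilibrium} of $R$ if, with $\pi=R(m)$ held fixed, each $x_i$ maximizes the expected profit $\PF_i(x_i,\pi)=\ip{\pi}{x_i}-c_i(x_i)$ over $X_i$. The \emph{efficiency ratio} of $R$ is the smallest $\alpha\ge1$ such that $J(x)\le\alpha J(\hat x)$ for every instance, every equilibrium $x$ and every feasible $\hat x$. It is infinite if there is no such $\alpha$.
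\end{definition}

We measure the memory of the network by
\begin{equation}
\rho(\tau):=\sup\frac{|\ip{Gu}{Gv}|}{\|Gu\|\,\|Gv\|},
\qquad
\alpha(\tau):=\frac{1}{1-\rho(\tau)^2}\in[1,\infty].
\label{eq:rho}
\end{equation}
The supremum is over paths $u$ supported in $(-\infty,0]$ and $v$ supported in $[\tau,\infty)$, with $Gu\ne0$ and $Gv\ne0$.

\begin{theorem}[Efficiency]
\label{thm:main}
Consider the network~\eqref{eq:network} and the objective~\eqref{eq:system}.
\begin{itemize}
\item[(a)] Every rule with lag $\tau$ has efficiency ratio at least $\alpha(\tau)$. This holds even for deterministic instances in which each generator is located at a single node.
\item[(b)] Suppose $\tau\ge0$ and $\rho(\tau)<1$. There is a bounded, linear, time-invariant rule $Z$ with lag $\tau$ under which every instance has an equilibrium. All equilibria of an instance have the same output $y$, and they satisfy
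\begin{equation}
c(x)+\big(1-\rho(\tau)^2\big)\Phi(m)\le J(\hat x)
\qquad\text{for every feasible }\hat x .
\label{eq:main}
\end{equation}
Hence the efficiency ratio of $Z$ is exactly $\alpha(\tau)$.
\end{itemize}
\end{theorem}

All theorems and propositions are proved in the Appendix. Part (a) has a simple cause. A disturbance that starts at time $\tau$ can be partly cancelled by generation before time $0$, but a rule with lag $\tau$ cannot see the disturbance in time to reward that generation. Part (b) says that nothing worse need happen. No combination of slow generators, storage, delays and private information produces a larger loss under $Z$. By~\eqref{eq:main}, the loss is at most the fraction $\rho(\tau)^2$ of the realized expected penalty, however large the generation cost is.

Two special cases relate to~\cite{cmw}. If the network has no memory ($C_0=0$), then $\alpha(0)=1$. A dispatch generator that is paid the realized prices then needs no offset. If $\tau<0$, we may take $u=v$ in~\eqref{eq:rho}, so $\alpha(\tau)=\infty$ on every network. Prices posted in advance thus need outside information, such as the bids and the offset of~\cite{cmw}.

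With a positive lag, generators must anticipate prices that are not yet final. They may do this badly, use restricted bids, or try to move the price. The next result covers such behavior.

\begin{proposition}[Robustness]
\label{prop:robust}
Let $Z$ be as in Theorem~\ref{thm:main}(b), let $x$ be any feasible schedule, and let $\pi=Zm$.
\begin{itemize}
\item[(a)] Inequality~\eqref{eq:main} holds once the forgone profit $\sum_i[\PF_i(\hat x_i,\pi)-\PF_i(x_i,\pi)]$ is added to its right side.
\item[(b)] If the total expected payment to the generators is at least $-\beta$, then $\Phi(m)\le\alpha(\tau)\,(\Phi(d)+\beta)$.
\item[(c)] No rule with lag $\tau$ has property (b) with a constant smaller than $\alpha(\tau)$, even for $\beta=0$.
\end{itemize}
\end{proposition}

Here $\Phi(d)$ is the penalty when no generator responds. Even a cartel cannot raise the penalty above $\alpha(\tau)$ times this level without paying the ISO. The proof shows that $Z$ is passive, meaning $\ip{Zm}{m}\ge0$, a property also used in stability analyses such as~\cite{stegink}. A linear rule that is not passive pays generators to disturb the network: if $\ip{Rm}{m}<0$ and $d=0$, every nonzero multiple of $-m$ earns a positive payment.

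The quantity $\rho(\tau)$ is classical. It is the correlation between past and future studied by Helson and Szeg\H{o}~\cite{hsz} and by Helson and Sarason~\cite{hsa}. The approximation step in our proof is a matrix form of their argument, based on Nehari's theorem~\cite{nehari,page}. What is new is its identification with the efficiency of a market. Nehari's theorem also yields optimal regret and competitive ratios for a central controller with known quadratic costs~\cite{sabag1,sabag2}, whereas the costs here are private and not quadratic. We pass from a price inequality to an equilibrium bound by a smoothness argument in the sense of~\cite{roughgarden}. Related bounds appear for asymmetric congestion costs~\cite{perakis} and for posted prices with production costs~\cite{huang}.

\section{Pricing from Frequency}
\label{sec:swing}

This section computes $\rho(\tau)$, first for a general network and then for the swing model.

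\subsection{Memory of the network}

For a state $\xi$, let $Q(\xi)$ be the value of $\int_0^\infty|y|^2dt$ when the system starts at $\xi$ and $m=0$. Let $P_+(\xi)$ be the infimum of the same integral over all inputs. Let $P_-(\xi)$ be the infimum of $\int_{-\infty}^0|y|^2dt$ over inputs that bring the system from rest to $\xi$ at time $0$. These are the standard value functions of linear-quadratic control~\cite{willems}.

\begin{proposition}[Memory]
\label{prop:memory}
For $\tau\ge0$,
\begin{equation}
\rho(\tau)^2=\sup_\xi\;\frac{Q(e^{A\tau}\xi)-P_+(e^{A\tau}\xi)}{Q(\xi)+P_-(\xi)} .
\label{eq:memory}
\end{equation}
The supremum is over reachable states with $Q(\xi)>0$, and is zero if there are none.
\end{proposition}

\subsection{Swing dynamics}

The transient energy of the swing model is $E(\xi)=\frac12\omega^\top M\omega+\frac12\theta^\top L\theta$.

\begin{theorem}[Energy]
\label{thm:energy}
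Consider~\eqref{eq:swing} on any connected network, and let $\Phi$ be a positive multiple of $\mathbb{E}\int\omega^\top D\omega\,dt$. Every rule with lag $\tau\le0$ has infinite efficiency ratio. For $\tau>0$ the optimal ratio is finite and equals
\[
\alpha(\tau)=\max_{\xi\neq0}\;\frac{E(\xi)}{E(\xi)-E(e^{A\tau}\xi)} .
\]
In particular, $\alpha(\tau)-1$ decays exponentially as $\tau\to\infty$.
\end{theorem}

The negative statement covers every price that a fixed controller computes in real time from past frequencies, including proportional-integral and primal-dual controllers. It does not contradict their optimality in steady state. It shows that steady-state optimality gives no bound on the cost ratio during transients. The remedy requires no slower control, since only the settlement is delayed.

\section{Distributed Pricing with Operating Limits}
\label{sec:limits}

The rule $Z$ need not be local, and a quadratic penalty is a poor model of a line limit. This section treats more general penalties with an explicit rule.

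\subsection{Penalty model}

Replace the penalty by $\Phi_\ell(m)=\mathbb{E}\int\ell(\xi(t))\,dt$. The function $\ell$ is convex and even, has a Lipschitz gradient, and satisfies $\ell(0)=0$. We assume that $\tau>0$ is long enough that, for some $\kappa\in(0,1)$,
\begin{equation}
\ell(e^{A\tau}\xi/\kappa)\le\ell(\xi)\qquad\text{for all }\xi .
\label{eq:contract}
\end{equation}

For example, in the swing model let $\zeta=\Gamma\xi$ list all frequency and line-flow deviations, each divided by its limit. Take
\begin{equation}
\ell(\xi)=w\sum_j\big(|\zeta_j|-1\big)_+^2,\qquad w>0 .
\label{eq:band}
\end{equation}
The matrix $\Gamma$ is injective, so free motion for time $\tau$ multiplies $\zeta$ by $\Gamma e^{A\tau}\Gamma^\dagger$, where $\Gamma^\dagger$ is the pseudo-inverse. Let $\kappa$ be the largest absolute row or column sum of this matrix. Applying Jensen's inequality to each row and summing gives~\eqref{eq:contract}. This $\kappa$ does not depend on $w$ and decays exponentially in $\tau$.

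\subsection{Distributed price rule}

The rule is the costate of optimal control, truncated after time $\tau$ and rescaled:
\begin{equation}
\pi(t)=\frac{1}{1-\kappa}\int_0^\tau B^\top e^{A^\top s}\,\nabla\ell\big(\xi(t+s)\big)\,ds .
\label{eq:rule}
\end{equation}
For the swing model, $\pi(t)=-M^{-1}q(t)/(1-\kappa)$, where
\[
-\dot p=-LM^{-1}q+\nabla_\theta\ell,\qquad
-\dot q=p-DM^{-1}q+\nabla_\omega\ell
\]
are integrated backward from $p=q=0$ at time $t+\tau$. Under~\eqref{eq:band}, each node needs only its own recorded frequency, the recorded flows on its lines, and messages from its neighbors.

\begin{theorem}[Operating limits]
\label{thm:limits}
Suppose that~\eqref{eq:contract} holds, and let $\gamma=(1+\kappa)/(1-\kappa)$.
\begin{itemize}
\item[(a)] Every equilibrium $x$ of the rule~\eqref{eq:rule} satisfies
\begin{equation}
c(x)+\Phi_\ell(m)\le c(\hat x)+\Phi_\ell(\gamma\hat m)
\qquad\text{for every feasible }\hat x .
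\label{eq:limits}
\end{equation}
\item[(b)] An equilibrium exists if there are finitely many scenarios and all feasible outputs vanish outside a common bounded interval.
\item[(c)] Consider the swing model on a single bus with the penalty~\eqref{eq:band}, and let $T=M/D$. Then we may take $\kappa=e^{-\tau/T}$, which gives $\gamma=\coth(\tau/2T)$. No rule with lag $\tau$ satisfies~\eqref{eq:limits} at all equilibria of all instances with a smaller positive $\gamma$.
\end{itemize}
\end{theorem}

Under~\eqref{eq:band}, the last term of~\eqref{eq:limits} vanishes if $\hat x$ keeps all frequency and flow deviations within $1/\gamma$ of their limits. The equilibrium then costs no more than $\hat x$, and its expected integrated squared violation is at most $c(\hat x)/w$. We do not claim that $\gamma$ is optimal on networks with several buses.

\section{Case Study}
\label{sec:case}

First take a single bus with $T=M/D$ and $y=(\omega,T_0\dot\omega)$, where $T_0\ge0$ weights the rate of change of frequency. Direct integration gives $Q=(T^2+T_0^2)\omega^2/2T$. Also $P_\pm=T_0\omega^2$. Indeed, $\omega^2+T_0^2\dot\omega^2\ge2T_0|\omega\dot\omega|$, with equality along exponentials of time constant $T_0$, and short pulses handle $T_0=0$. Proposition~\ref{prop:memory} gives
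\[
\rho(\tau)=|r_0|\,e^{-\tau/T},\qquad r_0=\frac{T-T_0}{T+T_0}.
\]
The operator $G^*G$ has transfer function $W(s)=(1-T_0^2s^2)/(D^2(1-T^2s^2))$. When $\rho(\tau)<1$, an optimal rule is
\[
Z(s)=W(s)\Big(1-r_0\,e^{(s-1/T)\tau}\,\frac{1+T_0s}{1-T_0s}\Big).
\]
Its poles in the right half-plane cancel and $e^{-s\tau}Z(s)$ is bounded there, so it has lag $\tau$. On the imaginary axis $|Z-W|=\rho(\tau)W$, which gives the property~\eqref{eq:approx} used in the proof of Theorem~\ref{thm:main}. Two special cases are
\[
\pi(t)=-\frac1M\int_0^\tau e^{-s/T}\omega(t+s)\,ds\quad(T_0=0),
\qquad
\pi=-\frac{2T_0\,(\omega+T_0\dot\omega)}{D\,(T+T_0)}\quad(\tau=0).
\]

Next take a network of any size with $M=TD$ and the penalty of Theorem~\ref{thm:energy}. Diagonalizing $M^{-1/2}LM^{-1/2}$ splits the free motion into modes $\ddot z+\dot z/T+\nu^2z=0$, and splits the energy into terms $(\dot z^2+\nu^2z^2)/2$. Suppose that each mode with $\nu>0$ has damping ratio $1/(2T\nu)\le h<1$. The form $\dot z^2+z\dot z/T+\nu^2z^2$ decays exactly like $e^{-t/T}$. It lies between $1-h$ and $1+h$ times $\dot z^2+\nu^2z^2$. The energy of the mode $\nu=0$ decays like $e^{-2t/T}$. Hence
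\[
\rho(\tau)^2\le\frac{1+h}{1-h}\,e^{-\tau/T}.
\]

Table~\ref{tbl} evaluates these formulas. In all three examples, a one-minute lag keeps the worst-case loss below $0.4\%$.

\begin{table}[h]
\caption{Optimal efficiency ratio $\alpha(\tau)$ for $T=10$ s, rounded.}
\label{tbl}
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Lag $\tau$ (s) & 0 & 4 & 15 & 30 & 60\\ \hline
Single bus, $T_0=0$ & $\infty$ & 1.816 & 1.052 & 1.002 & 1.000\\
Single bus, $T_0=1$ s & 3.025 & 1.430 & 1.034 & 1.002 & 1.000\\
Network, $h=0.1$ & $\infty$ & $\le5.54$ & $\le1.376$ & $\le1.065$ & $\le1.004$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

For stable linear networks with quadratic penalties and price-taking generators with convex costs, the worst-case cost of pricing without bids or forecasts is determined by one number, the memory $\rho(\tau)$ of the network across the settlement lag. A lag of a few time constants lets one price coordinate dispatch and regulation almost perfectly. Three questions remain open: the exact margin for operating limits on networks with several buses, the efficiency of equilibria with market power, and the effect of nonlinear power flow.

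\section*{APPENDIX}

A \emph{filter} is a bounded, linear, time-invariant operator on paths. It is \emph{causal} if it has lag $0$. A causal filter preserves the paths supported in $[t,\infty)$, and its adjoint preserves those supported in $(-\infty,t]$. We use four published results.

\begin{itemize}
\item[(F1)] \emph{Spectral factorization}~\cite{zdg}. Let $W$ be a self-adjoint filter with a real rational transfer matrix and $W\succeq\epsilon I$ for some $\epsilon>0$. Then $W=H^*H=KK^*$, where $H$, $K$ and their inverses are causal filters.
\item[(F2)] \emph{Nehari's theorem}~\cite{nehari,page,zdg}. For a filter $U$, the minimum of $\|U-F\|$ over causal filters $F$ is attained. It equals the supremum of $|\ip{Uv}{u}|$ over unit paths $v$ supported in $[0,\infty)$ and $u$ supported in $(-\infty,0]$. The real case follows from the complex one by taking the real part of $F$.
\item[(F3)] \emph{Monotone operators}~\cite{brezis}. On a Hilbert space, let $f$ be proper, convex and lower semicontinuous, with bounded domain. Let $V$ be continuous, monotone and everywhere defined. Then $\partial f+V$ is surjective.
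\item[(F4)] \emph{Fixed points}~\cite{glicksberg}. A correspondence from a nonempty, compact, convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.
\end{itemize}

For any price $\pi$ and schedules $x,\hat x$, the definition of profit gives
\begin{equation}
c(x)-c(\hat x)=\ip{\pi}{\hat m-m}+\sum_i\big[\PF_i(\hat x_i,\pi)-\PF_i(x_i,\pi)\big].
\label{eq:identity}
\end{equation}
The sum is nonpositive when $x$ is an equilibrium with price $\pi$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\rho=\rho(\tau)$. Steps 1 and 2 prove (a), and Steps 3 to 5 prove (b). Let $R$ have lag $\tau$, and let $\pi^0=R(0)$.

\emph{Step 1: Rules with $\pi^0\neq0$.} Choose a node and a bounded interval on which $\pi^0$ does not vanish almost everywhere. Let $f$ equal $\pi^0$ at that node on that interval, and zero otherwise. For $\epsilon>0$, take $d=\epsilon f$. Take one generator that can supply $s\epsilon f$ at cost $s\epsilon\|f\|^2$, for any $s\in[0,1]$.

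At $s=1$ the imbalance is zero and the price is $\pi^0$. At this price every $s$ earns zero profit, so $s=1$ is an equilibrium. Its cost is $\epsilon\|f\|^2$, while $s=0$ costs $\epsilon^2\Phi(f)$. Letting $\epsilon\to0$ shows that the ratio is infinite.

\emph{Step 2: Rules with $\pi^0=0$.} We may assume $\rho>0$. Since $G$ is bounded, there are compactly supported paths $u,v$ as in~\eqref{eq:rho} whose correlation $r>0$ is arbitrarily close to $\rho$. Scale them so that $\|Gv\|=1$, $\|Gu\|=r$ and $\ip{Gu}{Gv}=r^2$. Then
\begin{equation}
\Phi(v)=\tfrac12,\qquad \Phi(v-u)=\tfrac12(1-r^2).
\label{eq:pair}
\end{equation}
Take $d=v$. At each node $n$, place a generator that can supply $su_n$ at no cost, for any $s\in[0,1]$.

If all generators supply zero, the imbalance vanishes up to time $\tau$. The price therefore agrees with $\pi^0=0$ up to time $0$. Every feasible output earns zero, so this is an equilibrium, and its cost is $1/2$. Supplying $u$ costs $(1-r^2)/2$. Letting $r\to\rho$ proves (a).

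\emph{Step 3: Construction of $Z$.} We find a filter $Z$ with lag $\tau$ such that
\begin{equation}
\big|\ip{Zm}{f}-\ip{Gm}{Gf}\big|\le\rho\,\|Gm\|\,\|Gf\|
\qquad\text{for all paths }m,f .
\label{eq:approx}
\end{equation}
Fix $\epsilon\in(0,1]$. Put $W_\epsilon=G^*G+\epsilon I$ and $\|f\|_\epsilon^2=\ip{W_\epsilon f}{f}$. By (F1), $W_\epsilon=H^*H=KK^*$, so $\|f\|_\epsilon=\|Hf\|=\|K^*f\|$. With $U=K^{-1}W_\epsilon H^{-1}$ we have
\[
\ip{W_\epsilon m}{f}=\ip{UHm}{K^*f}.
\]
Let $v$ be supported in $[\tau,\infty)$ and $u$ in $(-\infty,0]$. Since $\tau\ge0$, we have $\ip{v}{u}=0$. Hence
\[
|\ip{UHv}{K^*u}|=|\ip{Gv}{Gu}|\le\rho\,\|Gv\|\,\|Gu\|\le\rho\,\|Hv\|\,\|K^*u\| .
\]
Because $H$ and $K$ have causal inverses, $Hv$ ranges over all paths supported in $[\tau,\infty)$, and $K^*u$ ranges over all paths supported in $(-\infty,0]$.

Let $S$ be the delay by $\tau$, which is unitary and commutes with every filter. By (F2), there is a causal filter $F$ with $\|US-F\|\le\rho$. The filter $Z_\epsilon=KFHS^{-1}$ has lag $\tau$, and $W_\epsilon-Z_\epsilon=K(U-FS^{-1})H$. Therefore
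\[
|\ip{(W_\epsilon-Z_\epsilon)m}{f}|\le\rho\,\|m\|_\epsilon\|f\|_\epsilon .
\]
In particular $\|Z_\epsilon\|\le2(\|G\|^2+1)$. Along some sequence $\epsilon\to0$, the $Z_\epsilon$ converge in the weak operator topology to an operator $Z$. Commutation with time shifts passes to this limit. So does the lag, which for a filter means that $\ip{Zv}{u}=0$ for all $u,v$ as above. The last display gives~\eqref{eq:approx} in the limit. Applying $Z$ path by path and using the Cauchy--Schwarz inequality extends~\eqref{eq:approx} to signals.

\emph{Step 4: Efficiency.} For signals $m,\hat m$, put $f=\hat m-m$. By~\eqref{eq:approx},
\begin{align}
\ip{Zm}{\hat m-m}
&\le\ip{Gm}{Gf}+\rho\,\|Gm\|\,\|Gf\|\notag\\
&\le\ip{Gm}{Gf}+\tfrac12\|Gf\|^2+\tfrac12\rho^2\|Gm\|^2\notag\\
&=\Phi(\hat m)-(1-\rho^2)\Phi(m).
\label{eq:key}
\end{align}
Together with~\eqref{eq:identity}, this gives~\eqref{eq:main}. Since $c\ge0$, it follows that $(1-\rho^2)J(x)\le J(\hat x)$.

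\emph{Step 5: Existence and uniqueness.} Taking $f=m$ in~\eqref{eq:approx} gives
\begin{equation}
\ip{Zm}{m}\ge(1-\rho)\|Gm\|^2 .
\label{eq:passive}
\end{equation}
Extend $c$ by $+\infty$ outside $\prod_iX_i$. Let $V(x)$ have every component equal to $-Z(d-\sum_ix_i)$. Then $V$ is continuous, and it is monotone by~\eqref{eq:passive}. By (F3), some $x$ satisfies $0\in\partial c(x)+V(x)$. This $x$ maximizes total profit at the price $Zm$. The feasible set is a product, so each generator maximizes its own profit.

If $x$ and $x'$ are both equilibria, adding~\eqref{eq:identity} in the two directions gives $\ip{Z(m-m')}{m-m'}\le0$. By~\eqref{eq:passive}, $Gm=Gm'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
Part (a) combines~\eqref{eq:identity} and~\eqref{eq:key}. For (b), take $\hat m=d$ in~\eqref{eq:key}. Its left side is then the total payment $\ip{\pi}{\sum_ix_i}$.

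For (c), zero output shows that the constant is at least $1$, which settles the case $\rho=0$. Otherwise take $u,v$ from~\eqref{eq:pair}, and a sign $\sigma$ with $\sigma\ip{R(0)}{u}\le0$. Let $d=\sigma(v-u)$, and let the total output be $-\sigma u$. Then $m=\sigma v$, so the price agrees with $R(0)$ up to time $0$ and the payment is nonnegative. However, $\Phi(d)=(1-r^2)\Phi(m)$. Now let $r\to\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
Fix $u$ supported in $(-\infty,0]$. Let $\xi$ be the state it produces at time $0$, and let $I(u)=\int_{-\infty}^0|y|^2dt$. Then $\|Gu\|^2=I(u)+Q(\xi)$. The paths $v$ supported in $[\tau,\infty)$ form a linear space, so
\[
\sup_v\frac{\ip{Gu}{Gv}^2}{\|Gv\|^2}=\|Gu\|^2-\inf_v\|G(u+v)\|^2 .
\]
Adding $v$ changes nothing before time $\tau$, when the state is $e^{A\tau}\xi$. The right side therefore equals $Q(e^{A\tau}\xi)-P_+(e^{A\tau}\xi)$, which is zero if $Q(\xi)=0$. Divide by $\|Gu\|^2$. For a given $\xi$, the infimum of $I(u)$ is $P_-(\xi)$, and~\eqref{eq:memory} follows.
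\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Scaling $G$ does not change $\rho$, so take $y=D^{1/2}\omega$. When $m=0$, we have $\dot E=-\omega^\top D\omega$. If no energy is lost on $[0,\tau]$ with $\tau>0$, then $\omega=0$ on that interval. Hence $L\theta=0$, and $\theta=0$ by connectedness. By compactness, $\max_{\xi\ne0}E(e^{A\tau}\xi)/E(\xi)<1$. Thus the energy decays exponentially, $A$ is Hurwitz, and $Q=E$.

We next show that $P_-=P_+=0$. Fix $\xi=(\theta_0,\omega_0)$, let $\varphi(t)=(1-|t|)_+$, and let $\epsilon>0$ be small. Define
\[
\omega(t)=\omega_0\,\varphi(t/\epsilon)
+\epsilon\big(\theta_0-\tfrac\epsilon2\Pi\omega_0\big)\varphi(\epsilon t+1)
-\epsilon\big(\theta_0+\tfrac\epsilon2\Pi\omega_0\big)\varphi(\epsilon t-1),
\]
and $\theta(t)=\int_{-\infty}^t\Pi\omega\,ds$. This trajectory starts at rest, passes through $\xi$ at time $0$, and returns to rest. It is produced by the bounded, compactly supported input $m=-M\dot\omega-D\omega-L\theta$. Since $\int|y|^2dt=O(\epsilon)$, both infima are zero.

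Proposition~\ref{prop:memory} now gives $\rho(\tau)^2=\max_{\xi\ne0}E(e^{A\tau}\xi)/E(\xi)$ for $\tau\ge0$. This equals $1$ at $\tau=0$, and a rule with negative lag also has lag $0$. The claims follow from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
The assumptions give $0\le\ell(\xi)\le C|\xi|^2$ and $|\nabla\ell(\xi)|\le C|\xi|$ for some $C$, so all integrals below are finite. Write $\Lambda=e^{A\tau}$.

\emph{Part (a).} If an input $f$ produces the state $\phi$, then $\int_0^\tau e^{As}Bf(t-s)\,ds=\phi(t)-\Lambda\phi(t-\tau)$. Apply this to $f=\hat m-m$ and $\phi=\hat\xi-\xi$, and define
\[
\eta(t)=\hat\xi(t)-\Lambda\hat\xi(t-\tau)+\Lambda\xi(t-\tau).
\]
By~\eqref{eq:rule}, Fubini's theorem and convexity,
\[
(1-\kappa)\ip{\pi}{\hat m-m}
=\mathbb{E}\int\nabla\ell(\xi)^\top(\eta-\xi)\,dt
\le\mathbb{E}\int\ell(\eta)\,dt-\Phi_\ell(m).
\]
Since $1/\gamma+\kappa/\gamma=1-\kappa$, the following is a convex combination:
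\[
\eta(t)=\frac1\gamma\,\gamma\hat\xi(t)
+\frac\kappa\gamma\Big(-\frac{\Lambda\gamma\hat\xi(t-\tau)}{\kappa}\Big)
+\kappa\,\frac{\Lambda\xi(t-\tau)}{\kappa}.
\]
Convexity, evenness and~\eqref{eq:contract} give
\[
\mathbb{E}\int\ell(\eta)\,dt\le(1-\kappa)\Phi_\ell(\gamma\hat m)+\kappa\,\Phi_\ell(m).
\]
Hence $\ip{\pi}{\hat m-m}\le\Phi_\ell(\gamma\hat m)-\Phi_\ell(m)$, and~\eqref{eq:identity} gives~\eqref{eq:limits}.

\emph{Part (b).} The set $\prod_iX_i$ is convex, and it is compact and metrizable in the weak topology. Map each $x$ to the set of schedules that maximize total profit at the price generated by $x$. These sets are nonempty and convex, because $c$ is convex and weakly lower semicontinuous.

If $x^k\to x$ weakly, the states converge pointwise and boundedly in each scenario. The prices then converge in norm on the common interval. Together with the weak lower semicontinuity of $c$, this shows that the correspondence has a closed graph. By (F4) it has a fixed point, which is an equilibrium.

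\emph{Part (c).} On one bus $e^{A\tau}=e^{-\tau/T}$, so~\eqref{eq:contract} holds with the stated $\kappa$. Suppose that a rule $R$ with lag $\tau$ satisfies~\eqref{eq:limits} with some $\gamma'\in(0,\gamma)$ in place of $\gamma$. Rescale so that the network is $\dot z=-z+m$, $\kappa=e^{-\tau}$, and the penalty vanishes exactly when $|z|\le\gamma'$.

Let $m,\hat m$ be compactly supported paths with states $z,\hat z$, and suppose $|\hat z|\le1$ throughout. Take $d=m$ and one generator that can supply $s(m-\hat m)$ for $s\in[0,1]$. Let its cost be its payment at the price $R(m)$, plus a constant that makes the cost nonnegative. Then $s=0$ is an equilibrium. Comparing it with $s=1$ gives
\begin{equation}
\Phi_\ell(m)+\ip{R(m)}{\hat m-m}\le0 .
\label{eq:necessary}
\end{equation}
We construct a random pair $(m,\hat m)$, with finitely many values, that violates~\eqref{eq:necessary} on average.

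Fix $\epsilon>0$ and a positive integer $k$. A \emph{pulse of size $a$ at time $s$} is the input $ae^{-(t-s)}/\epsilon$ on $[s,s+\epsilon]$. From time $s+\epsilon$ on, it has the same effect as a jump of the state by $a$ at time $s$. During the pulse, the magnitude of the state is at most $\max\{|z(s)|,|z(s)+a|\}$.

Let $t_j=j(\tau+2\epsilon)$. Let $b_0,\dots,b_{k-1}\in\{-1,1\}$ be independent, each with mean $e^{-\epsilon}$. Round $j\in\{0,\dots,k\}$ takes place if all earlier $b_i$ equal $-1$. It has two parts.
\begin{itemize}
\item At time $t_j$, add a pulse of size $1-\hat z(t_j)$ to both $m$ and $\hat m$. This makes $\hat z(t_j+\epsilon)=e^{-\epsilon}$.
\item If $j<k$, add a pulse of size $b_j-e^{-\epsilon}$ at time $t_j+\epsilon$ to $\hat m$ alone.
\end{itemize}
Then $|\hat z|\le1$ throughout, so~\eqref{eq:necessary} holds for every outcome.

The difference $\hat m-m$ is the sum of the second pulses. The one in round $j$ ends at time $t_{j+1}-\tau$, so the price during it depends only on $m$ up to time $t_{j+1}$. That part of $m$ is determined by $b_0,\dots,b_{j-1}$. Given these values, the pulse has mean zero. Averaging~\eqref{eq:necessary} thus gives $\mathbb{E}\,\Phi_\ell(m)\le0$.

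With positive probability all $b_j$ equal $-1$, and in that case
\[
z(t_k+\epsilon)=e^{-\epsilon}+(1+e^{-\epsilon})\sum_{j=1}^ke^{-j(\tau+2\epsilon)} .
\]
As $k\to\infty$ and $\epsilon\to0$, this tends to $1+2\kappa/(1-\kappa)=\gamma>\gamma'$. For suitable $k$ and $\epsilon$, the continuous path $z$ therefore leaves $[-\gamma',\gamma']$. Hence $\mathbb{E}\,\Phi_\ell(m)>0$, a contradiction.
\end{proof}

\end{document}
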